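# GAUSSIAN RESAMPLING FILTERS WITH AN INEFFICIENT PRECISION ESTIMATOR CAN NEED AN ENSEMBLE EXPONENTIAL IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many ensemble members a filter with Gaussian resampling needs to keep its estimate of the forecast precision matrix within a small fixed tolerance for $T$ cycles. The systems are linear and Gaussian, have fixed dimension and nonsingular noise, and start in the steady state of the Kalman covariance. The linear model of the precision matrix is correctly specified. If this model has a free parameter for every vertex and edge of a connected graph, then smooth consistent estimators based on the sample covariance obey a dichotomy. With an asymptotically efficient estimator, order $\log T$ members suffice for every such system. With any other estimator, some stable system requires a number of members exponential in $T$. For the score matching filter of Turčičová, Mandel and Eben, we give a bound on the exponent that is sharp over linear models. We also construct a three-point system with diagonal dynamics on which the estimated forecast precision becomes indefinite within $\log N$ cycles, with probability tending to one as the ensemble size $N$ grows.

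*2020 Mathematics Subject Classification.* 62M20, 62F12, 62H12, 93E11.

*Key words and phrases.* Score matching, Gaussian resampling, Markov random field, asymptotic efficiency, filter stability, lower bound.

## 1. Introduction.

Ensemble filters replace the forecast covariance of the Kalman filter by an estimate computed from $N$ model runs. When the state is a Gaussian Markov random field (GMRF), it is natural to estimate the sparse precision matrix instead, e.g., [5, 14, 17]. Maximum likelihood generally requires numerical optimization for this task, while the score matching estimator (SME) [6, 9] requires one linear solve. The price is a loss of statistical efficiency [6, 12]. For a single estimation problem, this loss costs asymptotically a constant factor in the sample size.

Turčičová, Mandel and Eben [16] built several filters on the SME. Their filter with Gaussian resampling (SMEF-GR) fits a linear model to the forecast precision, conditions on the data, and draws a new ensemble from the resulting normal distribution. They prove that it is consistent at each fixed time if the system is linear and Gaussian and the model contains the true forecast precision [16, Theorem 4.1]. We ask how far the time horizon can grow with $N$ in this theorem.

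For the ensemble Kalman filter with the sample covariance, error bounds uniform in time are known in linear Gaussian settings [3, 4], and [3] also treats a localized filter for weakly coupled systems. The bounds of [1] for a filter with Gaussian resampling have constants that grow in time. Catastrophic filter divergence was proved in [10] for a nonlinear model. These results do not describe the effect of refitting a precision model in every cycle.

In this paper, we show that the loss of efficiency can compound exponentially. We consider linear Gaussian systems of fixed dimension, with nonsingular noise, whose exact forecast precision is the same matrix $Q$ at all times. The model contains $Q$. One number $\lambda$, the growth factor of small errors per cycle, governs the ensemble size needed to stay close to $Q$ for $T$ cycles. This size has order $\log T$ if $\lambda<1$ and equals $\lambda^{(2+o(1))T}$ if $\lambda>1$ (Theorem 4.2).

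Our main result concerns the model with a free parameter for every vertex and edge of a connected graph. For any continuously differentiable, Fisher consistent function of the sample covariance, *$\lambda<1$ holds for all such systems if and only if the estimator is asymptotically efficient at $Q$* (Theorem 4.3). An arbitrarily small loss of efficiency gives $\lambda>1$ for some stable system. On the graph used for the Lorenz 96 experiments in [16], the SME is inefficient at every nondiagonal $Q$.

The systems supplied by this general theorem have weak observations and may have dense dynamics. For the SME, we add two sparse constructions. The first shows that the bound $\lambda\le\rho(\kappa+1)/(2\sqrt\kappa)$ is sharp over linear models, where $\kappa$ is the condition number of $Q$ and $\rho<1$ is the local contraction factor of the Kalman covariance recursion (Theorem 4.4). The second has three grid points, diagonal dynamics of arbitrarily small norm, and complete observations with unit variance. With probability tending to one, its estimated forecast precision becomes indefinite within $\log N$ cycles (Theorem 5.1).

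Several ideas used here have precedents. Approximate filters were analysed as a contraction followed by a projection in [2]. A projection taken in the wrong norm is a known cause of divergence in temporal-difference learning [15]. The closest result to our characterization is due to Gorban and Karlin [7, Proposition 1]: only the orthogonal projection preserves a given quadratic Lyapunov function for all dissipative linear vector fields. A Kalman filter supplies only the special maps $X\mapsto FXF^\top$, and we need an unstable eigenvalue, which is more than the loss of one Lyapunov function. The resulting statement is false for general linear models, and its proof uses the cliques of the graph. The logarithmic exit time in Theorem 4.2 is a discrete analogue of a theorem of Kifer [11] for diffusions.

Section 2 associates a projection with each estimator. Section 3 proves the characterization of orthogonal projections for GMRFs, and Section 4 applies it to filtering. Section 5 contains the three-point example and an efficient correction of the SME, and Section 6 concludes. Two longer proofs are in the appendices.

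## 2. Estimation in a linear model of the precision matrix.

### 2.1. Notation.

The space $\mathbb S$ of real symmetric $n\times n$ matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the norm $\|\cdot\|_F$. Adjoints, marked by a star, refer to this inner product. We write $\|\cdot\|$ for Euclidean and operator norms, $r(\cdot)$ for the spectral radius, and $X\succ0$ if $X$ is positive definite. For $u,v\in\mathbb R^n$ and $F\in\mathbb R^{n\times n}$, put
$$u\odot v=uv^\top+vu^\top,\qquad \mathcal C_F X=FXF^\top .$$

Let $L\subset\mathbb S$ be the span of linearly independent design matrices. Fix $Q\in L$ with $Q\succ0$, and let $\Sigma=Q^{-1}$. The relative error of $K\in L$ is
$$\theta(K)=I-\Sigma^{1/2}K\Sigma^{1/2}\in\mathcal T,\qquad \mathcal T=\Sigma^{1/2}L\Sigma^{1/2}. \tag{1}$$
The matrix with relative error $\theta$ is $K_\theta=Q^{1/2}(I-\theta)Q^{1/2}$. Sample covariances are centred and normalized by $1/N$, as in [16].

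### 2.2. Regular estimators.

**Definition 2.1.** An *estimator* is a Borel map $q$ from a Borel subset of $\mathbb S$ to $L$. It is *regular at $Q$* if it is defined and continuously differentiable near $\Sigma$, and $q(K^{-1})=K$ for all $K\in L$ near $Q$.

For a regular estimator, define the linear map $\Pi:\mathbb S\to\mathbb S$ by
$$\theta\big(q(\Sigma^{1/2}(I+X)\Sigma^{1/2})\big)=\Pi X+o(\|X\|_F). \tag{2}$$
Let $S$ be the sample covariance of $N$ independent normal vectors with covariance $\Sigma$. We call $q$ *efficient at $Q$* if the asymptotic covariance of $\sqrt N\,\theta(q(S))$ is the inverse Fisher information.

**Lemma 2.2.** *If $q$ is regular at $Q$, then $\Pi$ is a projection onto $\mathcal T$. The estimator is efficient at $Q$ if and only if $\Pi$ is orthogonal, which is equivalent to*
$$\Pi^*X=X\quad\text{for all }X\in\mathcal T. \tag{3}$$

*Proof.* For small $X\in\mathcal T$, we have $K_X^{-1}=\Sigma^{1/2}(I-X)^{-1}\Sigma^{1/2}$ and $\theta(q(K_X^{-1}))=X$. Hence (2) gives $\Pi X=X$. The range of $\Pi$ lies in $\mathcal T$, so $\Pi$ is a projection onto $\mathcal T$.

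By the central limit theorem, $\sqrt N(Q^{1/2}SQ^{1/2}-I)$ converges in distribution to a centred normal $\Xi\in\mathbb S$ with $\operatorname{Var}\langle\Xi,X\rangle=2\|X\|_F^2$. Therefore $\sqrt N\,\theta(q(S))$ converges to $\Pi\Xi$. For $X\in\mathcal T$, the matrix $\Pi^*X-X$ is orthogonal to $\mathcal T$, so
$$\operatorname{Var}\langle\Pi\Xi,X\rangle=2\|X\|_F^2+2\|\Pi^*X-X\|_F^2 .$$
The Fisher information for $\theta$ at zero is one half of the identity on $\mathcal T$. Thus efficiency is equivalent to (3). Finally, (3) says that $Y-\Pi Y\perp\mathcal T$ for every $Y\in\mathbb S$. ∎

The maximum likelihood estimator solves $\operatorname{tr}(A(S-K^{-1}))=0$ for all $A\in L$. It is regular by the implicit function theorem. Its linearized equation is $X-\Pi X\perp\mathcal T$, so it is efficient.

### 2.3. Linearization of SME.

The SME is the solution $K\in L$ of
$$\operatorname{tr}(ASK)=\operatorname{tr}A\quad\text{for all }A\in L, \tag{4}$$
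see [6, 16]. To first order, it is a weighted least squares fit. Parts (a) and (b) below are instances of Kruskal's criterion [13] and of the Kantorovich inequality in the form of [8].

**Lemma 2.3.** *The SME is regular at $Q$, and its projection is determined by*
$$\operatorname{tr}\big(QZ(X-\Pi X)\big)=0\quad\text{for all }Z\in\mathcal T. \tag{5}$$
*Moreover:*

*(a) it is efficient at $Q$ if and only if $QA+AQ\in L$ for all $A\in L$;*

*(b) $\|\Pi\|\le(\kappa+1)/(2\sqrt\kappa)$, where $\kappa$ is the condition number of $Q$.*

*Proof.* For $S\succ0$, the form $(A,K)\mapsto\operatorname{tr}(ASK)$ is an inner product on $L$. So (4) has a unique solution, which is smooth in $S$ and equals $S^{-1}$ when $S^{-1}\in L$. Substitute $A=Q^{1/2}ZQ^{1/2}$, $S=\Sigma^{1/2}(I+X)\Sigma^{1/2}$ and $K=K_\theta$. Then (4) reads $\operatorname{tr}\big(QZ((I+X)(I-\theta)-I)\big)=0$, and its linearization is (5).

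Let $\mathcal JZ=(QZ+ZQ)/2$. This operator is self-adjoint on $\mathbb S$, and its spectrum lies between the extreme eigenvalues $k_-$ and $k_+$ of $Q$. By (5), $\ker\Pi=(\mathcal J\mathcal T)^\perp$. Hence $\Pi$ is orthogonal if and only if $\mathcal J\mathcal T=\mathcal T$. Since $\mathcal J$ is invertible and commutes with $\mathcal C_{\Sigma^{1/2}}$, this proves (a).

For (b), put $Y=\Pi X$. The operator $(\mathcal J-k_-)(k_+-\mathcal J)$ is positive semidefinite, and $\langle\mathcal JY,Y\rangle=\langle\mathcal JY,X\rangle$ by (5). Therefore
$$2\sqrt{k_-k_+}\,\|Y\|_F\|\mathcal JY\|_F\le\|\mathcal JY\|_F^2+k_-k_+\|Y\|_F^2\le(k_-+k_+)\langle\mathcal JY,X\rangle .$$
The Cauchy–Schwarz inequality gives (b). ∎

## 3. Inefficient estimators for a Gaussian Markov random field.

Let $G$ be an undirected graph on $\{1,\dots,n\}$, and let $\operatorname{cl}(i)$ consist of $i$ and its neighbours. The GMRFs on $G$ have precision matrices in
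$$L_G=\operatorname{span}\{e_i\odot e_j:\ j\in\operatorname{cl}(i)\},$$
where $e_i$ are the coordinate vectors. This is the model with elementary design matrices in [16, Section 5.1.1].

**Theorem 3.1.** *Let $G$ be connected, $L=L_G$, and let $\Pi$ be a projection of $\mathbb S$ onto $\mathcal T$. If $r(\Pi\mathcal C_F)\le1$ for all $F$ with $\|F\|\le1$, then $\Pi$ is orthogonal.*

We shall verify (3) on matrices of rank one. The next lemma shows that a failure at one such matrix imposes a strong restriction on $\Pi$.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, suppose that $uu^\top\in\mathcal T$ and $\Pi^*(uu^\top)\ne uu^\top$. Then*
$$z^\top\,\Pi(u\odot v)\,z=0\quad\text{for all }v\in\mathbb R^n\text{ and all }z\perp u. \tag{6}$$

*Proof.* We may take $\|u\|=1$. Fix unit vectors $w,z\perp u$ and put $F_g=uu^\top+g\,wz^\top$. For $|g|\le1$, we have $\|F_g\|=1$, and $\Pi\mathcal C_{F_g}$ fixes $uu^\top$. At $g=0$, this operator is the rank one projection $X\mapsto(u^\top Xu)uu^\top$. Its eigenvalue $1$ is therefore algebraically simple for all small $g$. Let $Y_g$ be the corresponding left eigenvector, normalized by $\langle Y_g,uu^\top\rangle=1$, and put $Z_g=\Pi^*Y_g$. Both are continuous in $g$, and $Y_0=uu^\top$.

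For $v\perp u$, let $O_s=\exp(s(vu^\top-uv^\top))$. This matrix is orthogonal, so $\|O_sF_g\|=1$. The simple eigenvalue $1$ continues to a real differentiable eigenvalue $\ell(s)$ of $\Pi\mathcal C_{O_sF_g}$. By assumption, $\ell(s)\le1=\ell(0)$. The perturbation formula for a simple eigenvalue gives
$$0=\ell'(0)=\langle Y_g,\Pi(u\odot v)\rangle=2v^\top Z_gu .$$
This holds for all $v\perp u$. Also $u^\top Z_gu=\langle Y_g,\Pi(uu^\top)\rangle=1$. Consequently,
$$Z_gu=u. \tag{7}$$

By (7), the equation for the left eigenvector becomes
$$Y_g=F_g^\top Z_gF_g=uu^\top+g^2(w^\top Z_gw)\,zz^\top .$$
Apply $\Pi^*$, multiply by $u$, and use (7) at $g$ and at $0$. We obtain
$$g^2(w^\top Z_gw)\,\Pi^*(zz^\top)u=0 .$$

The symmetric matrix $Z_0-uu^\top=\Pi^*(uu^\top)-uu^\top$ does not depend on $w$ or $z$. It is nonzero, and it annihilates $u$ by (7). We can thus choose $w\perp u$ with $w^\top Z_0w\ne0$. Taking a small $g\neq0$ yields $\Pi^*(zz^\top)u=0$. This proves (6), because $z^\top\Pi(u\odot v)z=2v^\top\Pi^*(zz^\top)u$ for every $v$. ∎

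*Proof of Theorem 3.1.* If $G$ is complete, then $\Pi$ is the identity. Assume that $G$ is not complete, and put $u_i=\Sigma^{1/2}e_i$. Then $u_i\odot u_j\in\mathcal T$ if and only if $j\in\operatorname{cl}(i)$.

Let $\mathcal I$ be a maximal clique and $U=\operatorname{span}\{u_i:i\in\mathcal I\}$, so that $uu^\top\in\mathcal T$ for $u\in U$. We claim that $\Pi^*(uu^\top)=uu^\top$ on $U$. Suppose not. The difference is a nonzero polynomial in $u$, so it is nonzero on a dense subset of $U$. By Lemma 3.2 and the continuity of the orthogonal projection onto $u^\perp$, (6) holds for every nonzero $u\in U$.

Since $G$ is connected and not complete, some $k\notin\mathcal I$ is adjacent to some $i\in\mathcal I$. Since $\mathcal I$ is maximal, some $j\in\mathcal I$ is not adjacent to $k$. Thus $u_i\odot u_k\in\mathcal T$, while
$$D=\Pi(u_j\odot u_k)-u_j\odot u_k\ne0 .$$
For $u=su_i+u_j$ with $s\in\mathbb R$, we have $\Pi(u\odot u_k)=u\odot u_k+D$. So (6) gives $z^\top Dz=0$ whenever $z\perp su_i+u_j$. Every $z$ with $z^\top u_i\neq0$ satisfies this for some $s$. Such $z$ are dense, so $D=0$, a contradiction.

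The claim holds for every maximal clique. The corresponding matrices $uu^\top$ span $\mathcal T$, which proves (3). ∎

**Remark 1.** Theorem 3.1 fails for general linear models. For the SME with $L=\operatorname{span}\{Q\}$, equation (5) gives $\Pi X=(\operatorname{tr}(QX)/\operatorname{tr}Q)\,I$. This projection is not orthogonal unless $Q$ is a multiple of $I$, but $r(\Pi\mathcal C_F)=\operatorname{tr}(QFF^\top)/\operatorname{tr}Q\le\|F\|^2$.

**Lemma 3.3.** *For $L=L_G$, the SME is efficient at $Q$ if and only if $Q_{ij}=0$ whenever $\operatorname{cl}(i)\neq\operatorname{cl}(j)$.*

*Proof.* We use Lemma 2.3(a). If the condition holds and $A\in L_G$, then $Q_{ij}A_{jk}\ne0$ implies $k\in\operatorname{cl}(j)=\operatorname{cl}(i)$. Hence $QA+AQ\in L_G$. If it fails, we can choose indices with $Q_{ij}\ne0$ and $k\in\operatorname{cl}(j)\setminus\operatorname{cl}(i)$. For $A=e_j\odot e_k$, the entry $(QA+AQ)_{ik}=Q_{ij}$ is nonzero, so $QA+AQ\notin L_G$. ∎

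## 4. Filtering.

### 4.1. State space model and the resampling filter.

The state and the observations follow
$$X_t=MX_{t-1}+e_t^X,\qquad Y_t=HX_t+e_t^Y, \tag{8}$$
where $X_0\sim\mathcal N_n(\mu_0,\Sigma_0)$, $e^X_t\sim\mathcal N_n(0,\Psi)$ and $e^Y_t\sim\mathcal N_m(0,R)$ are independent. Put $B=H^\top R^{-1}H$ and $\Sigma^a=(Q+B)^{-1}$. We call the system *steady at $Q$* if $\Psi\succ0$, $R\succ0$, and
$$\Sigma_0=\Sigma^a,\qquad \Sigma=M\Sigma^aM^\top+\Psi. \tag{9}$$
The exact forecast precision then equals $Q\in L$ for every $t\ge1$.

**Algorithm 1 (Gaussian resampling with an estimator $q$).** Draw $N$ independent members from $\mathcal N_n(\mu_0,\Sigma_0)$. For $t\ge1$:

1. **Forecast.** Advance each member by (8), with independent model noise. Let $\bar X_t^f$ and $S_t$ be the sample mean and covariance.
2. **Analysis.** Put $\hat Q_t^f=q(S_t)$ and $\hat Q_t^a=\hat Q_t^f+B$. Solve $\hat Q_t^a\hat\mu_t^a=\hat Q_t^f\bar X_t^f+H^\top R^{-1}y_t$.
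3. **Resampling.** Draw $N$ independent members from $\mathcal N_n(\hat\mu_t^a,(\hat Q_t^a)^{-1})$.

With the SME as $q$, this is the SMEF-GR of [16]. The algorithm stops if $q(S_t)$ is undefined or $\hat Q^a_t$ is not positive definite.

Assume that the system is steady at $Q$. Put $\theta_0=0$ and $\theta_t=\theta(\hat Q_t^f)$. An undefined $\theta_t$ is regarded as lying outside every subset of $\mathcal T$. Define
$$\Phi(\theta)=M(K_\theta+B)^{-1}M^\top+\Psi,\qquad f(\theta)=\theta\big(q(\Phi(\theta))\big). \tag{10}$$
Given the analysis at time $t$, the next forecast members are independent normal vectors with a common mean and covariance $\Phi(\theta_t)$. Hence, until the algorithm stops,
$$\theta_{t+1}=\theta\Big(q\big(\Phi(\theta_t)^{1/2}W_{t+1}\Phi(\theta_t)^{1/2}\big)\Big), \tag{11}$$
where $W_1,W_2,\dots$ are independent sample covariances of $N$ standard normal vectors.

For $q$ regular at $Q$, put $\tilde B=\Sigma^{1/2}B\Sigma^{1/2}$ and
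$$F=Q^{1/2}M\Sigma^aQ^{1/2},\qquad\rho=\|F\|^2,\qquad\mathcal A=\Pi\mathcal C_F|_{\mathcal T},\qquad\lambda=r(\mathcal A). \tag{12}$$
Since $\Pi$ has range $\mathcal T$, we also have $\lambda=r(\Pi\mathcal C_F)$.

**Lemma 4.1.** *Let $q$ be regular at $Q$.*

*(a) For every system steady at $Q$, we have $f(0)=0$, $Df(0)=\mathcal A$, $\rho<1$ and $\lambda\le\rho\|\Pi\|$.*

*(b) Given $H$ and $R\succ0$, every matrix $F$ with $\|F\|(1+\|\tilde B\|)<1$ arises in (12) from a system steady at $Q$ with $r(M)<1$.*

*Proof.* Since $\Sigma^a=\Sigma^{1/2}(I+\tilde B)^{-1}\Sigma^{1/2}$, the definition of $F$ and the second equation in (9) are equivalent to
$$Q^{1/2}M\Sigma^{1/2}=F(I+\tilde B),\qquad Q^{1/2}\Psi Q^{1/2}=I-F(I+\tilde B)F^\top . \tag{13}$$
Thus $\Psi\succ0$ implies $\rho<1$. Next, $\Phi(0)=\Sigma$ and
$$D\Phi(0)\theta=M\Sigma^aQ^{1/2}\theta Q^{1/2}\Sigma^aM^\top=\Sigma^{1/2}(\mathcal C_F\theta)\Sigma^{1/2}.$$
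Together with (2) and $\|\mathcal C_F\|\le\rho$, this proves (a). For (b), define $M$ and $\Psi$ by (13) and put $\Sigma_0=\Sigma^a$. The assumption gives $\Psi\succ0$ and $\|Q^{1/2}M\Sigma^{1/2}\|<1$. ∎

### 4.2. Ensemble size.

For a tolerance $\varepsilon>0$, let $\tau_\varepsilon$ be the first time at which $\theta_t$ leaves the ball $\{\|\theta\|_F\le\varepsilon\}$. The ensemble size needed for $T$ cycles is
$$N_\varepsilon(T)=\min\{N>n:\ P(\tau_\varepsilon>T)\ge1/2\}.$$

**Theorem 4.2.** *Let $q$ be regular at $Q$ and let the system be steady at $Q$. There is $\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$.*

*(a) If $\lambda<1$, there are $c,C>0$ such that $c\log T\le N_\varepsilon(T)\le C\log T$ for all large $T$.*

*(b) If $\lambda>1$, then*
$$\frac{\tau_\varepsilon}{\log N}\xrightarrow{P}\frac1{2\log\lambda}\quad(N\to\infty),\qquad N_\varepsilon(T)=\lambda^{(2+o(1))T}\quad(T\to\infty).$$

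The proof is in Appendix A. The constants may depend on the system and on $q$. In case (b), consistency holds simultaneously over the first $\gamma\log N$ cycles if $\gamma<1/(2\log\lambda)$, and it fails if $\gamma>1/(2\log\lambda)$.

### 4.3. Efficiency and stability.

**Theorem 4.3 (Dichotomy).** *Let $G$ be connected, let $L=L_G$, let $Q\in L_G$ be positive definite, and let $q$ be regular at $Q$.*

*(a) If $q$ is efficient at $Q$, then $\lambda\le\rho<1$ for every system steady at $Q$. For each such system and all small $\varepsilon$, the size $N_\varepsilon(T)$ has order $\log T$.*

*(b) If $q$ is not efficient at $Q$, there are $\lambda_*>1$ and $b_0>0$ with the following property. For all $H$ and $R\succ0$ with $\|H^\top R^{-1}H\|\le b_0$, some system steady at $Q$, with $M$ invertible and $r(M)<1$, has $\lambda=\lambda_*$. For this system and all small $\varepsilon$,*
$$N_\varepsilon(T)=\lambda_*^{(2+o(1))T}.$$

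*Proof.* In case (a), $\|\Pi\|=1$ by Lemma 2.2. Apply Lemma 4.1(a) and Theorem 4.2(a).

In case (b), $\Pi$ is not orthogonal. Theorem 3.1 gives $F$ with $\|F\|\le1$ and $r(\Pi\mathcal C_F)>1$. The spectral radius is continuous, so we may also assume that $\|F\|<1$ and that $F$ is invertible. Put $\lambda_*=r(\Pi\mathcal C_F)$ and choose $b_0$ with $\|F\|(1+\|\Sigma\|b_0)<1$. Lemma 4.1(b) provides the system, and $M$ is invertible by (13). Apply Theorem 4.2(b). ∎

Part (a) holds for every linear model $L$, with the same proof. Part (b) and Lemma 3.3 give the following.

**Corollary 1.** *Let $G$ be connected, with the sets $\operatorname{cl}(i)$ pairwise distinct. For every nondiagonal positive definite $Q\in L_G$, there is a system steady at $Q$, with $r(M)<1$, $H=I$ and $R$ a multiple of $I$, on which the SMEF-GR with model $L_G$ has $N_\varepsilon(T)$ exponential in $T$ for all small $\varepsilon$.*

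The corollary covers paths with at least three points and rectangular grids of size at least $3\times3$ with 4 or 8 neighbours. It also covers the circle of 40 points with four neighbours on each side used in [16]. The matrix $Q$ may be arbitrarily close to the identity.

**Remark 2.** Some restriction on the observations is necessary in Theorem 4.3(b). If all eigenvalues of $\tilde B$ are at least $b$, then (13) gives $\rho<1/(1+b)$. Hence $\lambda<1$ as soon as $1+b\ge\|\Pi\|$.

### 4.4. The worst growth factor for score matching.

**Theorem 4.4.** *Let $L$ be any linear model and let $Q\in L$ be positive definite with condition number $\kappa$. On every system steady at $Q$, the SMEF-GR satisfies*
$$\lambda\le\rho\,\frac{\kappa+1}{2\sqrt\kappa}. \tag{14}$$
*For every $\kappa>1$ and $\rho\in(0,1)$, equality holds for a steady system with $n=4$, two diagonal design matrices, $H=I$, diagonal $R$ and $\Psi$, and a matrix $M$ that has $r(M)<1$ and one nonzero entry in each row and column.*

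*Proof.* The bound follows from Lemmas 2.3(b) and 4.1(a). For equality, take
$$Q=\operatorname{diag}(1,1,\kappa,\kappa),\qquad Z=\operatorname{diag}(1,-1,\kappa^{-1/2},-\kappa^{-1/2}),\qquad L=\operatorname{span}\{Q,QZ\}.$$
Then $\mathcal T=\operatorname{span}\{I,Z\}$. Let $O$ be the permutation matrix that exchanges coordinate 1 with 3 and coordinate 2 with 4, and put $Z'=OZO^\top$. We have
$$\operatorname{tr}(QZ)=\operatorname{tr}(QZ')=0,\qquad\operatorname{tr}(QZ^2)=4,\qquad\operatorname{tr}(QZZ')=2(\kappa^{1/2}+\kappa^{-1/2}).$$
By (5), $\Pi Z'=\frac{\kappa+1}{2\sqrt\kappa}Z$. For $F=\sqrt\rho\,O$, the right-hand side of (14) is therefore an eigenvalue of $\mathcal A$. Apply Lemma 4.1(b) with $H=I$ and $R$ a large multiple of $I$. The stated forms of $M$ and $\Psi$ follow from (13). ∎

Thus $\rho<2\sqrt\kappa/(\kappa+1)$ guarantees a logarithmic ensemble. For every larger $\rho<1$ above this threshold, some linear model and system require an exponential one.

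**Remark 3.** The score matching extended Kalman filter [16, Algorithm 3], with $M$ available as a matrix, iterates $\theta_{t+1}=f(\theta_t)$. When $\lambda>1$, the exact precision is a linearly unstable fixed point of that algorithm as well.

## 5. Practical aspects and an example.

### 5.1. A field with three points.

Theorem 4.2 concerns a small tolerance. The following example shows that the error can also become large. Let $G$ be the path $1-2-3$, so that $L_G$ consists of the symmetric tridiagonal matrices. For $h>0$, take
$$\Sigma=\begin{pmatrix}1+h^4&1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad M=\operatorname{diag}(h^3,\,2h^3,\,24h),\qquad H=R=I, \tag{15}$$
and define $\Sigma_0$ and $\Psi$ by (9). The matrices $M$, $M^{-1}$ and $H$ are diagonal, while $Q$, $\Sigma_0^{-1}$ and $\Psi$ are tridiagonal. For small $h$, the system therefore lies in the setting of [16, Theorem 4.1], including its sparsity assumptions.

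**Theorem 5.1.** *For small $h$, the system (15) is steady at $Q$. For the SMEF-GR with the tridiagonal model, $\rho\to0$ and $\lambda\to2$ as $h\to0$. For every $\delta\in(0,1)$, there is $h_0>0$ such that, for each fixed $h\in(0,h_0]$,*
$$P\big(\hat Q_t^a\text{ has an eigenvalue below }\delta\text{ for some }t\le\log N\big)\to1\quad\text{as }N\to\infty .$$

The proof is in Appendix B. At such a time, $\hat Q_t^f=\hat Q^a_t-I$ has a negative eigenvalue. It is indefinite, since (4) with $A=K$ shows that its trace is positive.

Either the algorithm stops at that time, or its gain $\hat\Lambda=(\hat Q_t^a)^{-1}$ has norm above $1/\delta$. In the second case, the state estimate is affected. Let $\mu_t^f$ and $\mu_t^a$ be the Kalman means, and let $\Lambda=(Q+I)^{-1}$ be the Kalman gain, so that $\|\Lambda\|<1$. Then
$$\hat\mu_t^a-\mu_t^a=(I-\hat\Lambda)(\bar X_t^f-\mu_t^f)+(\hat\Lambda-\Lambda)(Y_t-\mu_t^f).$$
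The innovation $Y_t-\mu_t^f$ is centred, has covariance $\Sigma+I$, and is independent of the earlier data and of the forecast ensembles up to time $t$. Conditionally on these, the mean square of $\|\hat\mu_t^a-\mu_t^a\|$ is at least $(1/\delta-1)^2$. For comparison, the mean square error of the Kalman filter is $\operatorname{tr}\Sigma^a<3$.

**Remark 4.** Every connected graph that is not complete has an induced path on three vertices. Place (15) on this path, and let the other coordinates be independent, with $Q_{ll}=1$ and $M_{ll}=h$, keeping $H=R=I$. For a covariance that is block diagonal in this partition, the blockwise SME solves (4). So the eigenvalues of $\mathcal A$ in the three-point example remain eigenvalues. Hence, on every such graph, the SMEF-GR has $\lambda>1$ for a steady system with $H=R=I$ and diagonal $M$ of arbitrarily small norm.

### 5.2. An efficient correction.

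The classical one-step construction [18, Section 5.7] removes the instability without numerical optimization. Let $K_0$ be the SME and suppose that $C=K_0^{-1}\succ0$. Solve the linear system
$$\operatorname{tr}(ACDC)=\operatorname{tr}\big(A(C-S)\big)\quad\text{for all }A\in L \tag{16}$$
for $D\in L$, and put $q_1(S)=K_0+D$.

**Lemma 5.2.** *The estimator $q_1$ is regular and efficient at every positive definite $Q\in L$. Hence it has $\lambda\le\rho<1$ on every system steady at $Q$.*

*Proof.* The left-hand side of (16) is an inner product on $L$, so $q_1$ is smooth near $\Sigma$. If $S^{-1}\in L$, then $C=S$ and $D=0$. Thus $q_1$ is regular. Let $\Pi_0$ and $\Pi_1$ be the projections of the SME and of $q_1$. Linearizing (16) with $A=Q^{1/2}ZQ^{1/2}$ gives
$$-\langle Z,\Pi_1X-\Pi_0X\rangle=\langle Z,\Pi_0X-X\rangle\quad\text{for all }Z\in\mathcal T.$$
Hence $X-\Pi_1X\perp\mathcal T$. Apply Lemmas 2.2 and 4.1(a). ∎

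The system (16) is generally dense, so this step costs more than the SME itself.

## 6. Discussion and conclusion.

Gaussian resampling passes the error of the fitted precision to the next cycle at first order. The Kalman recursion contracts this error in the Fisher metric, and an efficient estimator does not enlarge it. For the model $L_G$ of a connected graph, every inefficient regular estimator makes the error grow on some stable steady system. Replacing score matching by another inexpensive regular estimator therefore secures stability on all steady systems only if the replacement is efficient.

The results are asymptotic in $N$ or $T$ at fixed dimension, and the lower bounds concern worst cases. They do not cover the nonlinear experiments of [16], where the SME is also modified by diagonal boosting. They also do not cover the filter with perturbed observations [16, Algorithm 2]. Its large ensemble analysis covariance, $(I-\Lambda H)S(I-\Lambda H)^\top+\Lambda R\Lambda^\top$, is stationary in the gain $\Lambda$ at the Kalman gain, so $\Pi$ does not enter its linearization.

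## Appendix A. Proof of Theorem 4.2.

Constants $c,C$ are positive, may change between occurrences, and do not depend on $N$ or on time. Put $w_t=\|W_t-I\|_F$. A second moment computation and Bernstein's inequality, applied entrywise, give
$$\mathbb E\,w_t\le CN^{-1/2},\qquad P(w_t>x)\le Ce^{-cNx^2}\quad(0<x\le1). \tag{17}$$
In particular, the event $\mathcal E_N=\{w_t\le N^{-1/2}\log N\text{ for all }t\le N\}$ has probability tending to one.

Call a compact neighbourhood $\mathcal D$ of zero in $\mathcal T$ *admissible* if $K_\theta+B\succ0$ on $\mathcal D$ and $q$ is continuously differentiable on an open set containing $\Phi(\mathcal D)$. Small balls are admissible. By (11) and compactness, there is $c_0>0$ such that
$$\theta_t\in\mathcal D,\quad w_{t+1}\le c_0\quad\Longrightarrow\quad\|\theta_{t+1}-f(\theta_t)\|_F\le Cw_{t+1}, \tag{18}$$
and $\theta_{t+1}$ is then defined. Let $\sigma$ be the first exit time from $\mathcal D$.

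**Lemma A.1.** *Let $\mathcal T=\mathcal T'\oplus\mathcal T''$ be an $\mathcal A$-invariant splitting with $\mathcal T'\neq\{0\}$. Write $\theta=\theta'+\theta''$, choose norms on the two subspaces, and put*
$$|\theta|=|\theta'|+|\theta''|,\qquad V(\theta)=|\theta'|-|\theta''|.$$
*Suppose that $\mathcal D$ is admissible, $a>b>1$, $\nu>1$, and*
$$|\mathcal A\theta'|\ge a|\theta'|,\qquad|\mathcal A\theta''|\le b|\theta''|,\qquad V(f(\theta))\ge\nu V(\theta)\quad\text{for }\theta\in\mathcal D. \tag{19}$$
*Let $\gamma>1/(2\log\nu)$ and $\varepsilon>0$. With probability tending to one, $\sigma\le\gamma\log N$, $\theta_\sigma$ is defined, and $V(\theta_t)>0$ for all $t$ with $\tau_\varepsilon\le t\le\sigma$.*

*Proof.* The partial derivatives of the right-hand side of (11) at $(\theta_t,W_{t+1})=(0,I)$ are $\mathcal A$ and $\Pi$. For fixed $k$, the delta method gives $P(\min(\sigma,\tau_\varepsilon)>k)\to1$ and
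$$\sqrt N\,\theta_k\xrightarrow{d}\zeta_k=\sum_{j=1}^k\mathcal A^{k-j}\xi_j .$$
Here the $\xi_j$ are independent copies of $\Pi\Xi$, which has a nondegenerate normal distribution on $\mathcal T$.

The operator $\mathcal A$ is invertible on $\mathcal T'$, and
$$|\zeta_k'|\ge a^{k-1}\Big|\sum_{j=1}^k\mathcal A^{1-j}\xi_j'\Big| .$$
The sum converges almost surely as $k\to\infty$. Its limit has a density on $\mathcal T'$, because the first term has a density and is independent of the others. So the limit is almost surely nonzero. On the other hand, $\mathbb E|\zeta_k''|\le Cb^k$. Since $a>b>1$, we conclude that $V(\zeta_k)\to\infty$ in probability.

The function $V$ is Lipschitz. On $\mathcal E_N$, for large $N$, iteration of (18) and (19) gives
$$V(\theta_t)\ge\nu^{t-k}\big(V(\theta_k)-\Delta_k\big),\qquad\Delta_k=C\sum_{j\ge1}\nu^{-j}w_{k+j},$$
for $k\le t\le\min(\sigma,N)$. By (17), $\mathbb E\Delta_k\le C_1N^{-1/2}$ with $C_1$ independent of $k$.

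Given $\alpha>0$, fix $k$ with $P(V(\zeta_k)>1+C_1/\alpha)>1-\alpha$. By Markov's inequality, $\sqrt N\Delta_k\le C_1/\alpha$ with probability at least $1-\alpha$. Therefore, with probability at least $1-2\alpha-o(1)$,
$$V(\theta_t)\ge\nu^{t-k}N^{-1/2}>0\quad\text{for }k\le t\le\min(\sigma,N).$$
Since $V$ is bounded on $\mathcal D$, this forces $\sigma\le\log N/(2\log\nu)+k+C$ for large $N$. As $\alpha$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.2.* **A bound valid for every $\lambda$.** Choose $\varepsilon_0$ so small that the Frobenius ball of radius $\varepsilon_0$ is admissible and some $K$ in the neighbourhood of Definition 2.1 has $\|\theta(K)\|_F>\varepsilon_0$. By continuity, $\|\theta(q(S))\|_F>\varepsilon_0$ on a compact ball $\mathcal O$ of positive definite matrices centred at $K^{-1}$.

For $N>n$, the conditional law of $S_{t+1}$ has the Wishart density
$$\frac{(N/2)^{n(N-1)/2}\,(\det S)^{(N-n-2)/2}}{\Gamma_n\big((N-1)/2\big)\,(\det\Phi)^{(N-1)/2}}\;e^{-N\operatorname{tr}(\Phi^{-1}S)/2},\qquad\Phi=\Phi(\theta_t),$$
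where $\Gamma_n$ is the multivariate gamma function. By Stirling's formula, this density is at least $e^{-CN}$, uniformly for $S\in\mathcal O$ and $\|\theta_t\|_F\le\varepsilon_0$. Hence $P(\tau_\varepsilon>T)\le\exp(-Te^{-CN})$, and
$$N_\varepsilon(T)\ge c\log T. \tag{20}$$

**Upper bounds on the error.** For any $\nu>\lambda$, choose a norm in which $\mathcal A$ has operator norm below $\nu$. Then $|f(\theta)|\le\nu|\theta|$ on a small admissible ball $\mathcal D$ of this norm. Take $\mathcal D$ inside the Frobenius ball of radius $\varepsilon$, so that $\sigma\le\tau_\varepsilon$.

If $\lambda<1$, take $\nu<1$. By (18), the chain stays in $\mathcal D$ as long as all $w_t$ are below a positive constant. By (17), $P(\tau_\varepsilon\le T)\le CTe^{-cN}$. Together with (20), this proves (a).

If $\lambda>1$, then (18) gives $|\theta_t|\le C\nu^tN^{-1/2}\log N$ on $\mathcal E_N$ for $t\le\min(\sigma,N)$. So, for every $\nu>\lambda$, with probability tending to one,
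$$\tau_\varepsilon\ge(1-o(1))\frac{\log N}{2\log\nu}. \tag{21}$$

**Escape when $\lambda>1$.** Let $\mathcal T'$ be the real spectral subspace of $\mathcal A$ for the eigenvalues of modulus $\lambda$, and let $\mathcal T''$ be the complementary spectral subspace. For any $a,b$ with
$$\max\{1,r(\mathcal A|_{\mathcal T''})\}<b<a<\lambda,$$
there are norms satisfying the first two inequalities in (19). On a small admissible ball $\mathcal D$, we have $|f(\theta)-\mathcal A\theta|\le(a-b)|\theta|/2$. On this ball,
$$V(f(\theta))\ge\tfrac{a+b}2V(\theta),\qquad\text{and}\qquad|f(\theta)'|\ge b|\theta'|\ \text{ if }V(\theta)\ge0. \tag{22}$$
Thus Lemma A.1 applies with $\nu=(a+b)/2$. Fix one such choice, and decrease $\varepsilon_0$ so that its ball $\mathcal D$ contains the Frobenius ball of radius $\varepsilon_0$.

Let $\varepsilon\le\varepsilon_0$ and $\gamma>1/(2\log\lambda)$. A second choice, with $b$ close to $\lambda$, gives $\varepsilon_1\in(0,\varepsilon)$ such that $P(\tau_{\varepsilon_1}\le\gamma\log N)\to1$.

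Return to the first choice. With probability tending to one, $V(\theta_t)>0$ for $\tau_{\varepsilon_1}\le t\le\tau_\varepsilon$, and $\tau_\varepsilon\le N$. Then $|\theta'_{\tau_{\varepsilon_1}}|\ge c\varepsilon_1$. On $\mathcal E_N$, (18) and (22) give
$$|\theta'_{t+1}|\ge b|\theta_t'|-CN^{-1/2}\log N\quad\text{for }\tau_{\varepsilon_1}\le t<\tau_\varepsilon .$$
For large $N$, each of these steps multiplies $|\theta_t'|$ by at least $(1+b)/2$. So $\tau_\varepsilon-\tau_{\varepsilon_1}$ is at most a constant. Since $\gamma>1/(2\log\lambda)$ was arbitrary, this and (21) prove the limit of $\tau_\varepsilon/\log N$.

Finally, $N_\varepsilon(T)\to\infty$ by (20). Applying the limit along $N=N_\varepsilon(T)$ gives $\log N_\varepsilon(T)\ge(2\log\lambda-o(1))T$. Applying it along $N=\lceil e^{\alpha T}\rceil$, for any $\alpha>2\log\lambda$, gives the matching upper bound. ∎

## Appendix B. Proof of Theorem 5.1.

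**Coordinates.** Put $\eta=h^2$. Then $\Sigma=\Gamma\Gamma^\top$, $\Gamma^{-1}M\Gamma=hM_h$ and $\Gamma^\top\Gamma=B_h$, where
$$\Gamma=\begin{pmatrix}\eta&1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad M_h=\begin{pmatrix}\eta&-1&0\\0&2\eta&0\\0&0&24\end{pmatrix},\qquad B_h=\begin{pmatrix}\eta^2&\eta&0\\\eta&2&0\\0&0&1\end{pmatrix}.$$
Write $\tilde K=\Gamma^\top K\Gamma$ for precision matrices and $\tilde S=\Gamma^{-1}S\Gamma^{-\top}$ for covariances. Since $\tilde K_{13}=\eta K_{13}$, the model still consists of tridiagonal matrices. The matrix $I-\tilde K$ is a fixed orthogonal conjugate of $\theta(K)$, so Appendix A applies in these coordinates.

We have $\tilde\Psi=I-\eta M_h(I+B_h)^{-1}M_h^\top=I+O(h^2)$. Thus $\Psi\succ0$ for small $h$, and $\rho=O(h^2)$ by (13). The forecast covariance (10) produced by $\tilde K$ is
$$\tilde S=I+\eta U,\qquad U=M_h\big[(\tilde K+B_h)^{-1}-(I+B_h)^{-1}\big]M_h^\top . \tag{23}$$

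**The score matching equations.** Let $\tilde K^+$ be the SME computed from $\tilde S$, and put $E=\tilde S\tilde K^+-I$. Equation (4) becomes $\operatorname{tr}(\tilde AE\,\Gamma^{-1}\Gamma^{-\top})=0$ for all symmetric tridiagonal $\tilde A$, where
$$\Gamma^{-1}\Gamma^{-\top}=\begin{pmatrix}2\eta^{-2}&-\eta^{-1}&0\\-\eta^{-1}&1&0\\0&0&1\end{pmatrix}.$$
The three diagonal design matrices give
$$2E_{11}=\eta E_{12},\qquad E_{21}=\eta E_{22},\qquad E_{33}=0. \tag{24}$$
Using (24) and $\tilde K^+_{31}=0$, the two remaining equations become
$$2E_{22}=-\eta E_{12},\qquad E_{23}+E_{32}=U_{31}\tilde K^+_{11}+U_{32}\tilde K^+_{21}, \tag{25}$$
where the last right-hand side is $E_{31}/\eta$.

Equations (24, 25) are linear in the five entries of $\tilde K^+$, with coefficients polynomial in $(\eta,U)$. At $\eta=0$, for every $U$, they have the unique solution
$$\tilde K^+=I+\tfrac12U_{31}J,\qquad J=e_2\odot e_3 .$$
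Therefore the map $f_h:\tilde K\mapsto\tilde K^+$ extends smoothly, jointly in $(h,\tilde K)$, to a neighbourhood of $\{0\}\times\mathcal D$ for any compact set $\mathcal D$ on which $P=\tilde K+B_0\succ0$. Here $B_0=\operatorname{diag}(0,2,1)$.

Write $\tilde K=I+dJ+D$, where $D$ is symmetric tridiagonal with $D_{23}=0$. At $h=0$, (23) gives $U_{31}=-24(P^{-1})_{32}=24P_{11}d/\det P$. Hence
$$f_0(\tilde K)=I+\frac{12P_{11}}{\det P}\,d\,J. \tag{26}$$
For $D=0$, this is the scalar map $d\mapsto12d/(6-d^2)$.

**An expanding region.** Let $|D|$ be the largest absolute entry of $D$. Use the norm $|dJ+D|=|d|+|D|$, and put $V(\tilde K)=|d|-|D|$. Choose $d_*>0$ with
$$(3-2\delta)(2-\delta)<d_*^2<6 .$$
By compactness, there is $\beta\in(0,1)$ such that, on the box $\mathcal D=\{|d|\le d_*,\ |D|\le\beta\}$,
$$P\succ0,\qquad\frac{12P_{11}}{\det P}\ge1.9,\qquad(3-2\delta+\beta)(2-\delta+\beta)<d_*^2 . \tag{27}$$
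This box is admissible for small $h$, since the SME is smooth on positive definite matrices. It is convex, and $f_h(I)=I$ for all small $h\ge0$. Joint smoothness and the mean value theorem give a constant $C_2$, independent of $h$, with
$$|f_h(\tilde K)-f_0(\tilde K)|\le C_2h\,(|d|+|D|)\quad\text{on }\mathcal D. \tag{28}$$
Take $h_0$ so small that also $C_2h_0\le0.1$ and $C_2h_0(d_*+\beta)\le\beta/2$. For $h\le h_0$, (26)–(28) yield
$$V(f_h(\tilde K))\ge1.8|d|-0.1|D|\ge1.8\,V(\tilde K)\quad\text{on }\mathcal D.$$

Conjugation by $\operatorname{diag}(1,1,-1)$ preserves $\Gamma$, $M$ and the model, so it commutes with $f_h$. Its eigenspaces are $\mathcal T'=\operatorname{span}\{J\}$ and $\mathcal T''=\{D:D_{23}=0\}$, which are therefore invariant under $\mathcal A=Df_h(I)$. By (26) and (28), $\mathcal A$ differs from the map $dJ+D\mapsto2dJ$ by at most $C_2h$ in operator norm. This proves $\lambda\to2$. It also verifies (19) with $a=1.9$, $b=1.1$ and $\nu=1.8$.

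**Exit from the region.** Fix $h\in(0,h_0]$. Since $2\log1.8>1$, Lemma A.1 shows that the filter leaves $\mathcal D$ at a time $\sigma\le\log N$ with probability tending to one. On $\mathcal E_N$, by (18), (26) and (28), its state at time $\sigma$ has
$$|D|\le\beta/2+CN^{-1/2}\log N\le\beta$$
for large $N$. Consequently $|d|>d_*$ at that time.

The lower right $2\times2$ block of $\Gamma^\top(\hat Q_\sigma^a-\delta I)\Gamma=\tilde K+(1-\delta)B_h$ is
$$\begin{pmatrix}3-2\delta+D_{22}&d\\d&2-\delta+D_{33}\end{pmatrix}.$$
Its determinant is negative by (27). Thus $\hat Q_\sigma^a$ has an eigenvalue below $\delta$. ∎
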